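# How Many Bits Can One Qubit Beat? A Condition-Number Law for Post-Training Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ichikawa and Mishima showed that one qubit per weight can beat one shared sign bit per weight when the activation covariances are anisotropic enough. We ask how much any quantum memory can save over the best classical one. Consider $M$ weights, any number of contexts with a fixed prior, covariances between $I$ and $\kappa I$, and decoders fixed before calibration. At every target risk, an $n$-qubit format is matched by a classical codebook with $n+\frac M2\log_2(1+\kappa)$ bits, plus a logarithmic term. We give a matching construction for large $\kappa$, using wide single rows whose covariances depend on the weights. In the worst case over wide rows, one qubit per weight is therefore worth $1+\frac12\log_2\kappa+o(1)$ bits per weight as $\kappa\to\infty$. When qubits are scarce and a factor of two in risk is allowed, each is worth $\kappa$ bits in the worst case, up to logarithmic factors. For Gaussian weights independent of the covariances, quantum formats obey the classical water-filling bound. With a known universal codebook, this caps their asymptotic saving at $0.11$ bit per weight.

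## 1 Introduction

Post-training quantization (PTQ) stores a short description of trained weights. The reconstruction is judged by a quadratic risk built from activation covariances, and a layer that serves several contexts has one covariance for each. Ichikawa and Mishima [1] proposed keeping the description in qubits and letting the context choose the measurement. They call this Quantum Random Access Quantization (QRAQ).

Their equal-memory example has two weights and covariances $\left(\begin{smallmatrix}1&\pm r\\ \pm r&1\end{smallmatrix}\right)$. For $w=(1,0)$, QRAQ beats a shared sign vector once the condition number exceeds $2+\sqrt5$. The ratio of the risks is then $(2+r)/(3-r^2)$, which stays below $3/2$.

Both sides of this comparison are restricted. The quantum side uses product states and Pauli measurements, and the classical side uses signs and scales. We remove both restrictions and ask how many bits a qubit is worth at a given anisotropy.

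The answer is geometric. The weights that a quantum memory reconstructs well lie in the approximate joint spectrum of a family of noncommuting matrices. For $n$ qubits, this set has essentially no more volume than $2^n$ Euclidean balls. A quantum memory can nevertheless steer its error into directions that the current context penalizes lightly, in a way that is expensive to imitate. A classical memory must then shrink its error by a factor $\sqrt\kappa$ in almost every direction, at a cost of $\frac12\log_2\kappa$ bits per weight.

> **Main takeaway** (fixed prior, covariances between $I$ and $\kappa I$)
>
> | Limit | Construction | Independent weights |
> |---|---|---|
> | Qubits save at most $\frac12\log_2(1+\kappa)$ bits per weight, up to a logarithmic total overhead. | For large $\kappa$, some wide rows give a saving of $\frac12\log_2\kappa-o(1)$ bits per weight. | For independent Gaussian weights, the asymptotic saving is at most $0.11$ bit per weight. |

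Our contributions are the following.

- We convert any quantum format into a classical one at a prescribed risk level. For a fixed prior and bounded anisotropy, the cost does not depend on the number of contexts (Theorem 1).
- For large $\kappa$ and wide rows, we construct instances on which the conversion is optimal, including its additive constant per weight (Theorem 2 and Corollary 3). They give a risk ratio of order $\kappa$ at one qubit per weight, even against two bits per weight (Corollary 4).
- In the same regime, we find the cost of matching the risk within a factor of two at every memory size, up to factors of $\log\kappa$ (Corollary 5).
- We extend the water-filling lower bound for Gaussian weights to quantum formats (Theorem 6).

All proofs are in Appendix A.

## 2 Related Work

**Limits of PTQ.** The separations in [1] concern sign-and-scale baselines. Saab, Zhang and Zhang [2] bound the calibration error of structured classical formats from below. Harbuzova, Ordentlich and Polyanskiy [3] study unrestricted codebooks when only the encoder knows the covariance. We adopt their access model and add contexts and quantum storage.

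**Classical simulation of quantum messages.** For random access to independent bits, qubits save only a logarithmic number of bits [4]. Boddu, Jain and Lin [5] simulate one-way protocols for functions under product distributions, with about the same message length and at most about twice the error. Our setting differs because the loss in each context is part of the encoder's input. Reproducing all measurement statistics [6] would handle this, but can take exponentially many bits [7]. Theorem 1 reproduces only the risk guarantee.

**Hidden partitions.** Our construction uses phase states measured within the blocks of a partition. This idea comes from Hidden Matching [8] and its generalizations [9]. Anselm, Ding, Gilboa and Grewal [10] use Fourier measurements on small blocks to separate $n$ qubits from $\Omega(2^n)$ bits with bounded error. We need an error-free variant with an exponential-moment bound, and prove one directly. We claim no new communication separation. Our contribution here is the embedding into a quadratic risk with the optimal dependence on $\kappa$.

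**Approximate joint spectra.** The set we cover is the quadratic pseudospectrum of Cerjan, Loring and Vides [11]. Our volume estimate comes from Lieb's concavity theorem, in the form given by Tropp [12]. Thickening the set before covering it parallels the added-noise argument behind Zamir's half-bit bound for Wyner–Ziv coding [13].

## 3 Preliminaries

**Notation.** We write $\log$ for the base-two logarithm, $|v|$ for the Euclidean norm, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The unit ball in $\mathbb R^m$ has volume $\omega_m$. Implicit constants are absolute.

**Instances.** There are $K$ contexts with a prior $(\pi_\tau)$. An instance consists of a row $w\in\mathbb R^M$ and covariances $\Sigma_1,\dots,\Sigma_K$. It is *$\kappa$-conditioned* if $I\preceq\Sigma_\tau\preceq\kappa I$ for all $\tau$.

Covariances with condition number at most $\kappa$ take this form after we absorb their least eigenvalues into the prior and rescale the risk. A whole layer is also an instance, with the rows concatenated and block-diagonal covariances.

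**Formats.** A format is a decoder chosen before the instance is seen. An *$n$-qubit format*, with $n\ge1$, has one POVM $\{E^\tau_v\}_v$ on $\mathbb C^{2^n}$ for each context. Its finitely many outcomes are reconstructions $v\in\mathbb R^M$. The encoder sees the instance and chooses the best state:

$$
\mathcal E_{\mathrm Q}=\min_\rho\sum_\tau\pi_\tau\sum_v\operatorname{Tr}(\rho E_v^\tau)\,\|w-v\|^2_{\Sigma_\tau}.
$$

This allows entangled states, collective measurements and noise. It includes QRAQ with finite-precision scales, when all copies and all scale bits are counted in $n$.

A *$b$-bit format* is a list of at most $2^b$ tuples $(c_1,\dots,c_K)$ of vectors in $\mathbb R^M$. Its risk is

$$
\mathcal E_{\mathrm C}=\min_{(c_\tau)\text{ in the list}}\ \sum_\tau\pi_\tau\|w-c_\tau\|^2_{\Sigma_\tau}.
$$

The list may be drawn at random, independently of the instance. In that case $\mathcal E_{\mathrm C}$ denotes the mean over lists.

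**Conversion cost.** Let $b_\lambda(n,M,\kappa)$ be the least $b$ with the following property. For every $K$, prior, $n$-qubit format and level $t>0$, some $b$-bit format has $\mathcal E_{\mathrm C}\le\lambda t$ on every $\kappa$-conditioned instance with $\mathcal E_{\mathrm Q}\le t$.

**Cited tools.** We use three standard results.

- **(T1)** Independent random Hermitian matrices $X_i$ with finite exponential moments satisfy $\mathbb E\operatorname{Tr}\exp\sum_iX_i\le\operatorname{Tr}\exp\sum_i\ln\mathbb Ee^{X_i}$ [12, Lemma 3.4].
- **(T2)** For a probability measure on $\mathbb R^M$ and $0<p\le\frac12$, some set of $O(Mp^{-1}\log(1/p))$ points meets every closed ball of measure at least $p$. This is the $\varepsilon$-net theorem [14].
- **(T3)** Let $g$ be a standard Gaussian vector. A bounded set $T$ with $\mathbb E\sup_{z\in T}g\cdot z\le W$ can be covered by $2^{O(W^2/\delta^2)}$ balls of radius $\delta$. This is Sudakov's inequality [15].

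## 4 Method: Hiding the Error in Cheap Directions

This section describes the instances used for the lower bound. The parameters $\alpha,d,J,L$ are chosen in Appendix A.5.

### 4.1 A register with forbidden outcomes

Let $d$ be a large power of two, and let $\ell$ be the power of two in $[\log d,2\log d)$. Put $K_0=d/(2^{10}\ell^3)$. A register of $\log d$ qubits stores $x\in\{\pm1\}^d$ as $d^{-1/2}\sum_ix_i|i\rangle$.

Take the $K_0$ partitions of $[d]$ into blocks of size $\ell^2$ supplied by Lemma 8. For partition $k$, place the rows of a Hadamard matrix on each block. This gives $d$ orthogonal vectors $a\in\{0,\pm1\}^d$, which define measurement $k$.

Call an outcome $a$ *forbidden* if $a\cdot x=0$. The register never produces a forbidden outcome. We number the outcomes of each measurement, and write $\mathbf e_a\in\mathbb R^d$ for the standard basis vector assigned to $a$.

### 4.2 Weights, readout and covariances

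Use $JL$ registers with independent uniform strings $x^{j,l}$, for $j\in[J]$ and $l\in[L]$. They occupy $n_0=JL\log d$ qubits. Put $m=M-Ld$, and fix $2^{n-n_0}$ points of $\mathbb R^m$ at mutual distance at least $5\sqrt\kappa$. The row is

$$
w=(q+u,\,0)\in\mathbb R^m\times(\mathbb R^d)^L.
$$

Here $q$ is uniform among the fixed points and $u$ is uniform in the unit ball. They are independent of each other and of the strings. The remaining $n-n_0$ qubits store $q$ in the computational basis.

There are $K=JK_0$ equally likely contexts $\tau=(j,k)$. Context $(j,k)$ reads $q$ and applies measurement $k$ to registers $(j,1),\dots,(j,L)$. From the outcomes $a_1,\dots,a_L$ it returns

$$
v=\bigl(q,\ \sqrt{\alpha/L}\,(\mathbf e_{a_1},\dots,\mathbf e_{a_L})\bigr).
$$

Let $V_\tau$ be the linear space of all vectors

$$
\bigl(\theta u,\ -\sqrt{\alpha/L}\,(z_1,\dots,z_L)\bigr),\qquad\theta\in\mathbb R,
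$$

in which each $z_l\in\mathbb R^d$ has coordinate sum $\theta$ and vanishes on the outcomes forbidden by $x^{j,l}$. With $\Pi_\tau$ the orthogonal projection onto $V_\tau$, set

$$
\Sigma_\tau=\Pi_\tau+\kappa(I-\Pi_\tau).
$$

The instance is $\kappa$-conditioned. The quantum error $w-v$ always lies in $V_\tau$, with $\theta=1$. Therefore

$$
\mathcal E_{\mathrm Q}\le|u|^2+\alpha\le1+\alpha. \tag{1}
$$

## 5 Theoretical Guarantees

**The limit on quantum savings.** The first bound is additive in the number of weights. The second does not depend on that number.

**Theorem 1 (classical conversion).** *Fix a prior, an $n$-qubit format, $\kappa\ge1$ and $t>0$.*

*(a) Let $\lambda>0$ and $b_0=n+\frac M2\log(1+\kappa/\lambda)$. Some deterministic format with $b_0+O(\log(M+b_0))$ bits has $\mathcal E_{\mathrm C}\le\lambda t$ on every $\kappa$-conditioned instance with $\mathcal E_{\mathrm Q}\le t$. It uses the same reconstruction in all contexts. With $O(K\log(2KM))$ further bits, one format works for all priors.*

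*(b) For $0<\varepsilon\le1$, some deterministic format with $O(\kappa n/\varepsilon^2)$ bits has $\mathcal E_{\mathrm C}\le(1+\varepsilon)t$ on the same instances, for the fixed prior.*

In particular, isotropic covariances allow a saving of at most half a bit per weight, apart from the logarithmic term.

**Main separation.** The construction of Section 4 attains the bound in part (a) when $\kappa/\lambda$ is large.

**Theorem 2 (lower bound against all classical formats).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $\lambda\ge1$ and $\gamma=\kappa/\lambda\ge2$. Suppose that $M$ is sufficiently large in terms of $\varepsilon$ and $\gamma$, and that*

$$
\gamma\ge C\varepsilon^{-5}\log^7\gamma,\qquad n\ge C\varepsilon^{-4}\,\frac{M\log^7\gamma}{\gamma}.
$$

*Then there are $K\le\gamma\log^2\gamma$ equally likely contexts, an $n$-qubit format, a level $t$, and a distribution on $\kappa$-conditioned instances such that $\mathcal E_{\mathrm Q}\le t$ always. Under this distribution, every classical format with at most*

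$$
n+\frac M2\log\frac\kappa\lambda-\varepsilon M
$$

*bits has $\mathbb E\,\mathcal E_{\mathrm C}>\lambda t$.*

The number of contexts does not grow with the width.

**Corollary 3 (value of one qubit per weight).** *As $M\to\infty$, the lower and upper limits of $b_1(M,M,\kappa)/M$ are both*

$$
1+\tfrac12\log\kappa+O(\kappa^{-1/6}).
$$

**Corollary 4 (risk ratio).** *There is an absolute $c>0$ such that the following holds for $\kappa\ge1/c$ and large $M$. For some $M$-qubit format with $O(1)$ contexts, some $t>0$ and some distribution on $\kappa$-conditioned instances, $\mathcal E_{\mathrm Q}\le t$ always, while every $2M$-bit format has expected risk above $c\kappa t$. Conversely, $b_\kappa(M,M,\kappa)\le2M$.*

**Other memory sizes.** The two parts of Theorem 1 together describe the whole range. The transition is near $1/\kappa$ qubits per weight, up to logarithmic factors.

**Corollary 5 (all rates).** *For sufficiently large $\kappa$, and for $n$ and $M$ sufficiently large in terms of $\kappa$,*

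$$
\Omega\Bigl(n+\min\Bigl\{\frac{\kappa n}{\log^6\kappa},\,M\log\kappa\Bigr\}\Bigr)\le b_2(n,M,\kappa)\le O\bigl(n+\min\{\kappa n,\,M\log\kappa\}\bigr).
$$

**Independent Gaussian weights.** The covariances in Theorem 2 depend on $w$. The main simulations in [1] instead draw Gaussian weights independently of the covariances.

**Theorem 6 (quantum water-filling bound).** *Fix a prior and $\Sigma_\tau\succeq0$. Suppose $\bar\Sigma=\sum_\tau\pi_\tau\Sigma_\tau$ has eigenvalues $\sigma_i>0$, and let $w\sim N(0,I_M)$. Every $n$-qubit format, even one designed for these covariances, satisfies*

$$
\mathbb E\,\mathcal E_{\mathrm Q}\ge\min\Bigl\{\sum_i\sigma_iD_i:\ 0<D_i\le1,\ \sum_i\tfrac12\log\frac1{D_i}\le n\Bigr\}.
$$

The right-hand side is the classical reverse water-filling value. Fix $R,\eta>0$ and let $M$ be large. By [3, Corollary 2.1 and Theorem 3], one codebook with $(R+0.11+\eta)M$ bits comes within $\eta\operatorname{Tr}\bar\Sigma$ of that value at $n=RM$, for every $\bar\Sigma$. A reconstruction $c$ used in all contexts has risk $\|w-c\|_{\bar\Sigma}^2$. So the asymptotic quantum saving in this model is at most $0.11$ bit per weight, for any anisotropy and any number of contexts.

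## 6 Limitations and applications

**Limitations.** The results concern memory and risk. The classical codebooks depend on the target level $t$, and we give no efficient way to build or search them. The lower bound uses a single row, designed covariances and very large $\kappa$, so it makes no prediction about trained networks. We do not determine the best saving at small $\kappa$, where the half-bit bound may be loose.

**Applications.** Theorem 1 bounds the benefit of any proposed quantum weight memory using only the range of the covariance eigenvalues. For example, at the threshold $\kappa=2+\sqrt5$ from [1], no encoding saves more than $1.2$ bits per weight asymptotically. Theorem 6 shows that wide benchmarks with independent Gaussian weights cannot display a large memory saving over unrestricted classical formats.

## 7 Conclusion

For a fixed context prior and covariances between $I$ and $\kappa I$, a quantum memory saves at most $\frac12\log(1+\kappa)$ bits per weight, apart from a logarithmic total overhead. On suitably chosen wide rows, this saving is attained up to a term that vanishes as $\kappa\to\infty$. Quantum advantage in PTQ therefore survives comparison with every classical format, and its worst-case size is set by the condition number.

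## Appendix A: Full proofs

### A.1 Volume of an approximate joint spectrum

For Hermitian matrices $O_1,\dots,O_m$ on $\mathbb C^{2^n}$ and $y\in\mathbb R^m$, put

$$
H(y)=\sum_i(O_i-y_iI)^2,\qquad\Lambda_t=\{y:\lambda_{\min}H(y)\le t\}.
$$

For a state $\rho$, let $z(\rho)=(\operatorname{Tr}\rho O_i)_i$. Expanding the squares gives

$$
\operatorname{Tr}\rho H(y)=\operatorname{Tr}\rho H(z(\rho))+|y-z(\rho)|^2. \tag{2}
$$

**Lemma 7.** *Let $g$ be standard Gaussian in $\mathbb R^m$. For all $\theta,\beta,t>0$,*

$$
\mathbb E\operatorname{Tr}\exp\Bigl(\theta\sum_ig_iO_i-\frac{\theta^2}2\sum_iO_i^2\Bigr)\le2^n, \tag{3}
$$

$$
\int e^{-\beta\lambda_{\min}H(y)}\,dy\le2^n(\pi/\beta)^{m/2}, \tag{4}
$$

$$
\operatorname{vol}\Lambda_t\le3\sqrt m\;2^n\,\omega_mt^{m/2}. \tag{5}
$$

*Proof.* The independent matrices $X_i=\theta g_iO_i-\theta^2O_i^2/2$ satisfy $\mathbb Ee^{X_i}=I$. So (T1) gives (3).

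Take $\theta^2=2\beta$ and $y=g/\theta$. Then $-\beta H(y)=-\frac12|g|^2I+\sum_iX_i$. After this change of variables, (3) reads

$$
\int\operatorname{Tr}e^{-\beta H(y)}\,dy\le2^n(\pi/\beta)^{m/2},
$$

which implies (4).

Taking $\beta=m/(2t)$ in (4) gives $\operatorname{vol}\Lambda_t\le2^n(2\pi et/m)^{m/2}$. Stirling's formula gives $(2\pi e/m)^{m/2}\le3\sqrt m\,\omega_m$, and (5) follows. ∎

We also use Kadison's inequality. If $\{E_a\}$ is a POVM, the $f_a$ are real, and $F=\sum_af_aE_a$, then

$$
F^2\preceq\sum_af_a^2E_a. \tag{6}
$$

Indeed, the difference of the two sides is $\sum_a(F-f_aI)E_a(F-f_aI)\succeq0$.

### A.2 Proof of Theorem 1(a)

*Step 1: merging the contexts.* Define

$$
O_i^\tau=\sum_vv_iE_v^\tau,\qquad O_i=\sum_\tau\pi_\tau O_i^\tau\qquad(i\in[M]).
$$

Apply (6) to the POVM $\{\pi_\tau E^\tau_v\}_{\tau,v}$ with values $v_i-w_i$, and sum over $i$. Since $\Sigma_\tau\succeq I$,

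$$
H(w)\preceq\sum_{\tau,v}\pi_\tau|w-v|^2E_v^\tau\preceq\sum_{\tau,v}\pi_\tau\|w-v\|^2_{\Sigma_\tau}E_v^\tau.
$$

Hence $\mathcal E_{\mathrm Q}\le t$ implies $w\in\Lambda_t$. We may assume that $\Lambda_t$ is nonempty.

*Step 2: thickening.* Put $\gamma=\kappa/\lambda$. Let $w\in\Lambda_t$, and choose $\rho$ with $\operatorname{Tr}\rho H(w)\le t$. Suppose $|\xi|^2\le t/\gamma$ and $\xi\cdot(w-z(\rho))\le0$. Then (2) gives

$$
\operatorname{Tr}\rho H(w+\xi)\le t+t/\gamma.
$$

So at least half of the ball of radius $\sqrt{t/\gamma}$ about $w$ lies in $\Lambda_{t+t/\gamma}$. By (5), the uniform probability measure on $\Lambda_{t+t/\gamma}$ gives this ball mass at least

$$
\frac{\frac12(t/\gamma)^{M/2}}{3\sqrt M\,2^n(t+t/\gamma)^{M/2}}=\frac{2^{-b_0}}{6\sqrt M}.
$$

*Step 3: covering.* By (T2), a set of $2^{b_0+O(\log(M+b_0))}$ points meets all these balls. Every $w\in\Lambda_t$ thus has a codeword $c$ with $|w-c|^2\le t/\gamma$. The risk of $c$ in each context is at most $\kappa t/\gamma=\lambda t$.

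*Step 4: unknown priors.* Round each $\pi_\tau$ down to a multiple of $1/(2KM)$. The rounded values have sum $s\ge1-1/(2M)$. Under their normalization, the quantum risk is at most $t/s$.

Apply Steps 1–3 to this prior, at level $t/s$ and with factor $\lambda s$. The resulting codeword still has risk at most $\lambda t$ in each context. The value of $b_0$ grows by at most $\frac M2\log(1/s)\le\frac12$. Finally, take the union of the codebooks over the at most $(2KM+1)^K$ roundings. ∎

### A.3 Proof of Theorem 1(b)

*Step 1: reduction to the mean outputs.* Discard contexts with zero prior. Apply the notation of A.1 to the $KM$ matrices $Z_{\tau,i}=\sqrt{\pi_\tau}\,O_i^\tau$, and let

$$
T=\{z(\rho):\operatorname{Tr}\rho H(z(\rho))\le t\}.
$$

Suppose $\rho$ has risk at most $t$. Let $\bar v_\tau$ be its mean output in context $\tau$, so that $z(\rho)=(\sqrt{\pi_\tau}\,\bar v_\tau)_\tau$. Its risk equals

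$$
\sum_\tau\pi_\tau\|w-\bar v_\tau\|_{\Sigma_\tau}^2+\sum_\tau\pi_\tau\,\mathbb E\|v-\bar v_\tau\|_{\Sigma_\tau}^2.
$$

Both sums are at most $t$. The bound on the second, together with (6) and $\Sigma_\tau\succeq I$, gives $z(\rho)\in T$.

Put $\delta=\frac\varepsilon3\sqrt{t/\kappa}$, and suppose $(\sqrt{\pi_\tau}\,c_\tau)_\tau$ is within $\delta$ of $z(\rho)$. By the triangle inequality, the tuple $(c_\tau)$ has risk at most $(\sqrt t+\sqrt\kappa\,\delta)^2\le(1+\varepsilon)t$. It therefore suffices to cover $T$ at radius $\delta$.

*Step 2: a coarse cover.* Let $z_1,\dots,z_N\in T$ be more than $4\sqrt t$ apart, and choose $\beta$ with $4\beta t=\ln(2N)$. Consider the Gaussian with density proportional to $e^{-\beta|y-z_j|^2}$. By a union bound over bisecting hyperplanes, it leaves the Voronoi cell of $z_j$ with probability at most $Ne^{-4\beta t}=\frac12$.

By (2), $\lambda_{\min}H(y)\le t+|y-z_j|^2$. Splitting the integral in (4) over the cells gives

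$$
2^n\ge e^{-\beta t}\,\frac N2=\frac{(2N)^{3/4}}4.
$$

A maximal separated set thus covers $T$ by at most $2^{4(n+2)/3}$ balls of radius $4\sqrt t$.

*Step 3: refining each ball.* Let $T_j$ be the part of $T$ in the ball about $z_j$. Each $z\in T_j$ is $z(\rho)$ for a state with $\operatorname{Tr}\rho H(z_j)\le17t$. Hence, for all $\theta>0$,

$$
\theta\,g\cdot(z-z_j)-\frac{17\theta^2t}2\le\ln\operatorname{Tr}\exp\Bigl(\theta\,g\cdot(Z-z_jI)-\frac{\theta^2}2H(z_j)\Bigr).
$$

The right-hand side does not depend on $z$. By Jensen's inequality and (3) for the shifted matrices, its mean is at most $n\ln2$. Optimizing over $\theta$ gives

$$
\mathbb E\sup_{z\in T_j}g\cdot z\le\sqrt{34\,tn\ln2}.
$$

By (T3), $T_j$ is covered by $2^{O(\kappa n/\varepsilon^2)}$ balls of radius $\delta$. Combining this with Step 2 proves the claim. ∎

### A.4 Forbidden outcomes are hard to avoid

**Lemma 8.** *There are absolute constants $c_0\in(0,1]$ and $d_0$ such that, for $d\ge d_0$, the partitions in Section 4.1 can be chosen as follows. Put $p=c_0/\ell$. For every $A\subseteq[K_0]$, and every choice of one outcome $a_k$ of measurement $k$ for each $k\in A$, a uniform $x\in\{\pm1\}^d$ satisfies*

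$$
\mathbb E\,2^{-\#\{k\in A\,:\,a_k\cdot x=0\}}\le e^{-p|A|/4}.
$$

*Proof. Step 1: choosing the partitions.* Choose them independently and uniformly, with numbered blocks. A *selection* consists of a set $A$ and a block number for each $k\in A$. Write $B_k$ for the selected block. Call $k\in A$ *crowded* if $B_k$ has at least $\ell$ points in the union of the earlier selected blocks.

That union has at most $K_0\ell^2$ points. Given the earlier partitions, $B_k$ is a uniform set of size $\ell^2$. The conditional probability that $k$ is crowded is therefore at most

$$
\binom{\ell^2}{\ell}\Bigl(\frac{K_0\ell^2}d\Bigr)^\ell\le\Bigl(\frac e{2^{10}}\Bigr)^\ell\le d^{-8}.
$$

There are at most $d^{2N}$ selections with $|A|=N$, and each has at most $2^N$ possible sets of crowded indices. The probability that at least half the indices of some nonempty selection are crowded is thus at most

$$
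\sum_{N\ge1}(2d^2)^Nd^{-4N}<1.
$$

Fix partitions for which this does not happen.

*Step 2: revealing the string.* Let $B_k$ be the support of $a_k$, and reveal $x$ on these blocks in order. At an uncrowded index, the coordinates already revealed contribute an integer $\sigma$ to $a_k\cdot x$, with $|\sigma|<\ell$.

There remain $s$ independent signs, where $\ell^2-\ell<s\le\ell^2$. Since $\ell^2$ is even, $s$ and $\sigma$ have the same parity. By Stirling's formula, the conditional probability that $a_k\cdot x=0$ is

$$
2^{-s}\binom s{(s+\sigma)/2}\ge\frac{c_0}\ell=p.
$$

Each uncrowded index therefore contributes a conditional factor of at most $1-p/2$ to the expectation. Each crowded index contributes at most $1$. At least $|A|/2$ indices are uncrowded, which gives the bound. ∎

### A.5 Proof of Theorem 2

*Step 1: parameters.* Put $\alpha=\varepsilon/10$, $h=\log\gamma$ and $t=1+\alpha$. Let $d$ be the largest power of two with

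$$
d\le\frac{c_0\alpha^3\gamma}{32h}.
$$

If $C$ is large, then $d\ge d_0$. Also $\log d\le h$, so $\ell\le2h$ and $p\ge c_0/(2h)$. Set

$$
L=\Bigl\lfloor\frac{\alpha M}{dh}\Bigr\rfloor,\qquad J=\Bigl\lceil\frac{16dh^2}{\alpha^2pK_0}\Bigr\rceil=O(h^6/\alpha^2).
$$

For large $M$ we have $L\ge\alpha M/(2dh)$. These choices give

$$
\frac{16d}{\alpha p\gamma}\le\alpha^2,\qquad\frac{\alpha pKL}8\ge Mh,\qquad M-m\le\frac{\alpha M}h. \tag{7}
$$

They also give

$$
K\le\frac{32dh^2}{\alpha^2p}\le\gamma h^2,\qquad n_0\le\frac{J\alpha M}d=O\Bigl(\frac{Mh^7}{\varepsilon^4\gamma}\Bigr).
$$

For large $C$, the hypotheses of the theorem imply $n_0\le\min\{n,\alpha M\}$. The construction is therefore well defined, and (1) gives $\mathcal E_{\mathrm Q}\le t$.

*Step 2: the risk of a fixed tuple.* Fix a tuple of reconstructions, and write

$$
c_\tau=\bigl(c'_\tau,\ \sqrt{\alpha/L}\,(y_{\tau,1},\dots,y_{\tau,L})\bigr),\qquad R_\tau=\|w-c_\tau\|^2_{\Sigma_\tau}.
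$$

Let $\mu_{\tau,l}$ be the distribution on outcomes proportional to the squared coordinates of $y_{\tau,l}$. Take it to be uniform if $y_{\tau,l}=0$. For $\tau=(j,k)$, let $\phi_{\tau,l}$ be its mass on the outcomes forbidden by $x^{j,l}$. Put $\phi_\tau=\frac1L\sum_l\phi_{\tau,l}$.

Suppose $z\in\mathbb R^d$ vanishes on the forbidden outcomes and has coordinate sum $\theta$. Cauchy–Schwarz gives

$$
y_{\tau,l}\cdot z\le\sqrt{1-\phi_{\tau,l}}\;|y_{\tau,l}|\,|z|,\qquad|z|^2\ge\theta^2/d.
$$

Minimizing over $|y_{\tau,l}|$ yields $|y_{\tau,l}-z|^2\ge\phi_{\tau,l}|z|^2\ge\phi_{\tau,l}\theta^2/d$.

Now $R_\tau\ge\kappa\operatorname{dist}(w-c_\tau,V_\tau)^2$. Hence there is a real $\theta$, depending on $\tau$ and on the instance, such that

$$
\frac{R_\tau}\kappa\ge|q+(1-\theta)u-c'_\tau|^2+\frac{\alpha\phi_\tau\theta^2}d. \tag{8}
$$

*Step 3: few contexts are guessed.* Call $\tau$ *guessed* if $\phi_\tau\le p/8$. This event depends only on the register strings.

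For a fixed set $\mathcal S$ of contexts, put $\Phi=L\sum_{\tau\in\mathcal S}\phi_\tau$. Draw one outcome from each $\mu_{\tau,l}$ with $\tau\in\mathcal S$, independently of the strings. Given the strings, $\Phi$ is the mean number of forbidden draws. Jensen's inequality and Lemma 8, applied to each of the independent registers, give

$$
\mathbb E\,2^{-\Phi}\le e^{-p|\mathcal S|L/4}.
$$

If every context in $\mathcal S$ is guessed, then $\Phi\le p|\mathcal S|L/8$. By Markov's inequality, this has probability at most $2^{-p|\mathcal S|L/8}$. A union bound over $\mathcal S$ and (7) give

$$
\Pr[\text{at least }\alpha K\text{ contexts are guessed}]\le2^{K-Mh}. \tag{9}
$$

*Step 4: an unguessed context must locate the row.* Call $\tau$ *accurate* if $R_\tau\le(1+4\alpha)\lambda$. In that case $|w-c_\tau|^2\le R_\tau\le\kappa$, so $|q-c'_\tau|\le2\sqrt\kappa$. At most one of the fixed points satisfies this. Call it $q_\tau$, choosing an arbitrary one if none does.

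Suppose $\tau$ is accurate and unguessed. By (7) and (8),

$$
\theta^2\le\frac{16d}{\alpha p\gamma}\le\alpha^2,\qquad|(1-\theta)u-(c'_\tau-q_\tau)|^2\le\frac{1+4\alpha}\gamma.
$$

So $u$ is within distance $r$ of a fixed line through the origin that contains $c'_\tau-q_\tau$, where

$$
r^2=\frac{1+4\alpha}{(1-\alpha)^2\gamma}\le\frac{2^{9\alpha}}\gamma.
$$

The points of the unit ball within distance $r$ of this line lie in a cylinder of height $2$ and radius $r$. Comparing the ball with its inscribed double cone gives $2\omega_{m-1}\le m\omega_m$. Using (7), the probability that $u$ lies in the cylinder is at most

$$
mr^{m-1}\le M\,2^{-Mh/2+5\alpha M+h/2}. \tag{10}
$$

*Step 5: counting tuples.* Suppose the tuple has risk $\frac1K\sum_\tau R_\tau\le(1+\alpha)\lambda t$. Then some context is accurate. If fewer than $\alpha K$ contexts are guessed, some unguessed context is accurate, because

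$$
\frac{(1+\alpha)^2}{1-\alpha}\le1+4\alpha.
$$

The point $q$ is independent of $u$ and of the strings. A union bound over $\tau$, with (9) and (10), shows that the tuple has such a small risk with probability at most

$$
K\,2^{-(n-n_0)}\bigl(2^{K-Mh}+mr^{m-1}\bigr)\le2^{-n-Mh/2+7\alpha M}.
$$

The last inequality holds for $M$ large in terms of $\varepsilon$ and $\gamma$.

A list of at most $2^{n+Mh/2-10\alpha M}$ tuples therefore contains such a tuple with probability at most $2^{-3\alpha M}$. For large $M$,

$$
\mathbb E\,\mathcal E_{\mathrm C}\ge(1-2^{-3\alpha M})(1+\alpha)\lambda t>\lambda t.
$$

The bound is the same for every list, so it also holds for random lists. ∎

### A.6 Proofs of the corollaries

*Corollary 3.* Theorem 1(a) gives the upper bound $1+\frac12\log(1+\kappa)$. For large $\kappa$, Theorem 2 applies with $\lambda=1$, $n=M$ and $\varepsilon=\kappa^{-1/6}$, and gives the lower bound. Bounded values of $\kappa$ are absorbed by the implicit constant. ∎

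*Corollary 4.* Fix an absolute $\gamma\ge16$ with $\gamma\ge C\log^7\gamma$. Apply Theorem 2 with $\varepsilon=1$, $n=M$ and $\lambda=\kappa/\gamma$, and take $c=1/\gamma$. For the converse, Theorem 1(a) with $\lambda=\kappa$ uses $\frac32M+O(\log M)$ bits. ∎

*Corollary 5.* The upper bound combines the two parts of Theorem 1. For the lower bound, apply Theorem 2 with $\lambda=2$ and $\varepsilon=1$ at width

$$
M'=\min\Bigl\{M,\ \Bigl\lfloor\frac{n\gamma}{C\log^7\gamma}\Bigr\rfloor\Bigr\}.
$$

Pad the row and the quantum outputs with zeros, and pad each covariance with an identity block. This leaves the quantum risk unchanged and cannot help a classical format. Hence $b_2(n,M,\kappa)\ge n+M'(\frac12\log\gamma-1)$. ∎

### A.7 Proof of Theorem 6

*Step 1: merging the contexts in their own metrics.* Rotate coordinates so that $\bar\Sigma$ is diagonal. With $O^\tau_j$ as in A.2, define

$$
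O_i=\sigma_i^{-1}\sum_{\tau,j}\pi_\tau(\Sigma_\tau)_{ij}O_j^\tau.
$$

Expanding both sides gives

$$
\sum_{\tau,v}\pi_\tau\|w-v\|_{\Sigma_\tau}^2E_v^\tau-\sum_i\sigma_i(O_i-w_iI)^2=\sum_{\tau,v}\pi_\tau\sum_{i,j}(\Sigma_\tau)_{ij}(O_i-v_iI)E_v^\tau(O_j-v_jI).
$$

The right-hand side is positive semidefinite, as one sees by writing each $\Sigma_\tau$ as a sum of rank-one positive matrices.

Let $\rho_w$ be the normalized projection onto the lowest eigenspace of the first sum, which is an optimal encoding of $w$. Put $D_i=\mathbb E\operatorname{Tr}\rho_w(O_i-w_iI)^2$. Then

$$
\mathbb E\,\mathcal E_{\mathrm Q}\ge\sum_i\sigma_iD_i.
$$

Each $D_i$ is positive, because $O_i$ has finite spectrum and $w_i$ has a density.

*Step 2: the rate constraint.* Let $A=\{i:D_i<1\}$ and $m=|A|$. The theorem is immediate if $A$ is empty. Otherwise, form $H$ from the matrices $O_i/\sqrt{D_i}$ with $i\in A$, and put $Y=(w_i/\sqrt{D_i})_{i\in A}$. Then $\mathbb E\lambda_{\min}H(Y)\le m$.

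Gibbs' inequality and (4) with $\beta=\frac12$ bound the differential entropy of $Y$ by

$$
\tfrac12\mathbb E\lambda_{\min}H(Y)+\ln\int e^{-\lambda_{\min}H(y)/2}\,dy\le\frac m2\ln(2\pi e)+n\ln2.
$$

That entropy equals $\frac m2\ln(2\pi e)+\sum_{i\in A}\frac12\ln(1/D_i)$. Hence $\sum_{i\in A}\frac12\log(1/D_i)\le n$. The numbers $\min\{D_i,1\}$ are therefore feasible in the stated minimization, and Step 1 completes the proof. ∎
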